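# Asymptotics of the Interpolation Threshold of Random ReLU Features on Non-Isotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many random ReLU features are needed to interpolate $n$ samples in fixed dimension, for a general input distribution of intrinsic dimension at least two. Counting parameters suggests the width $N=n$. We prove that the threshold is sharp and lies at $N=\psi_*n$, where $\psi_*$ is the supremum, over regions of input space, of the probability of the region divided by the probability that the hyperplane of a neuron meets it. We also find the limiting rank of the feature matrix at every ratio $N/n$. The value of $\psi_*$ is one exactly when an input and a weight vector can be coupled to be orthogonal. When it is larger, the double descent peak can spread over an interval of widths, throughout which the ridgeless test error diverges. This already happens for standard Gaussian inputs, weights and biases.

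## 1 Introduction

Accounts of double descent are organized around the interpolation threshold, the model size at which arbitrary training labels can first be fitted (Belkin et al., 2019). In the random features (RF) model of Rahimi and Recht (2007), with $N$ features and $n$ samples, this threshold is usually identified with $N=n$. Two kinds of theorem support the identification. With a nonpolynomial analytic activation, the feature matrix has full rank almost surely for any nonatomic input law (Holzmüller, 2021). With isotropic inputs whose dimension grows in proportion to $n$, the limiting ridgeless risk diverges at $N/n=1$ (Mei and Montanari, 2022).

Neither theorem covers ReLU features on data that are anisotropic, clustered, or confined to a low-dimensional manifold. A ReLU neuron is linear on each side of a hyperplane. All the neurons whose hyperplanes miss a convex cluster therefore contribute only a bounded number of degrees of freedom to it. Different regions compete for the neurons that cross them, and parameter counting can fail. To our knowledge, the location of the threshold for such data has not been determined. Related results are discussed in Section 2.3.

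We prove that, to first order in $n$, this competition is the only obstruction. Our findings are the following.

1. The normalized rank of the feature matrix converges to the value of a geometric matching problem between inputs and hyperplanes.
2. Exact interpolation has a sharp threshold $N/n=\psi_*$. It equals one if and only if inputs and weights admit an orthogonal coupling.
3. The same matching problem gives a lower bound on the ridgeless test error. The bound can be infinite on a whole interval of ratios $N/n$.
4. Under radial symmetry all these quantities are explicit. For inputs $\mathrm{Normal}(0,\mathrm{diag}(\kappa,1,1))$ and isotropic weights, the threshold leaves $N=n$ precisely when $\kappa$ exceeds $9$.

Section 2 describes the model and the matching problem. Section 3 states the results and works out examples, and Section 4 discusses their scope. All proofs are in the Appendix.

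## 2 Background on Random ReLU Features

Let $x_1,\dots,x_n$ be i.i.d. inputs and $w_1,\dots,w_N$ i.i.d. weights, independent of the inputs, all in $\mathbb R^d\setminus\{0\}$. Biases are included by setting the first coordinate of every input to one. The activation is
$$\sigma(t)=t^q\big(c_0+c_1\mathbf 1\{t>0\}\big),\qquad q\in\{0,1,2,\dots\},\quad c_1\ne0 .$$
This family contains ReLU, its integer powers, leaky ReLU, and the step and sign functions. Write $z(x)=(\sigma(\langle x,w_j\rangle))_{j\le N}$, and let $Z\in\mathbb R^{n\times N}$ have rows $z(x_i)^T$.

By homogeneity, the rank of $Z$ depends only on directions. We denote by $\mu$ and $\nu$ the laws of $x_i/\|x_i\|$ and $w_j/\|w_j\|$ on the unit sphere $\mathbb S\subset\mathbb R^d$, and by $\tau$ the uniform law on $\mathbb S$.

### 2.1 Training without Regularization

Given labels $y\in\mathbb R^n$, the ridgeless predictor is $\widehat f(x)=z(x)^TZ^+y$, where $Z^+$ is the pseudoinverse. Its training residual is the projection of $y$ onto
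$$\mathcal K=\{a\in\mathbb R^n:Z^Ta=0\}.$$
All labels can be interpolated if and only if $\mathcal K=\{0\}$. If the labels are independent centered noise of unit variance, the expected training error is $\dim\mathcal K/n$.

For general labels carrying independent centered noise of variance $s^2$, the noise-averaged excess test error is at least $s^2V_n$, where
$$V_n=\mathbb E_x\|(Z^+)^Tz(x)\|^2 .$$
The expectation is over a fresh input only, so $V_n$ is random.

### 2.2 Interpolation as a Matching Problem

For a compact set $F\subset\mathbb S$, let
$$H(F)=\{w\in\mathbb S:\langle x,w\rangle=0\text{ for some }x\in F\}$$
be the compact set of neurons whose hyperplanes meet $F$. If $N=\psi n$, the region $F$ holds about $n\mu(F)$ samples and is met by about $n\psi\,\nu(H(F))$ hyperplanes. Define
$$\Delta(\psi)=\sup_F\big\{\mu(F)-\psi\,\nu(H(F))\big\},\qquad \psi_*=\sup_{F:\,\mu(F)>0}\frac{\mu(F)}{\nu(H(F))}. \tag{1}$$
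Both suprema are over compact sets, and the first includes the empty set. The function $\Delta$ is a continuum version of the deficiency in Hall's marriage theorem. Taking $F=\mathbb S$ shows that $\psi_*\ge1$. Under the assumptions below, $\psi_*$ is finite.

The function $\Delta$ is convex and 1-Lipschitz, with $\Delta(0)=1$, and it vanishes exactly on $[\psi_*,\infty)$. Hence $\Lambda(d\ell)=\ell\,\Delta''(d\ell)$ is a probability measure on $(0,\psi_*]$, and
$$\Delta(\psi)=\int(1-\psi/\ell)_+\,\Lambda(d\ell). \tag{2}$$
We call $\Lambda$ the *threshold distribution*. Parameter counting corresponds to $\Lambda=\delta_1$.

### 2.3 Previous Works

The closest result on the peak is due to Holzmüller (2021), who bounds the expected noise error from below whenever $Z$ has full rank almost surely. His underparameterized bound adapts one of Mourtada (2022). He verifies the rank assumption for analytic activations. For our activations it can fail by a positive fraction of $n$.

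For nonsmooth activations, Becchetti et al. (2026) give a dimension-free sufficient width, linear in the number of points, for separated data. Fiat et al. (2019) and Montanari and Zhong (2022) locate the threshold of gated and tangent features up to logarithmic factors, for isotropic high-dimensional inputs. In the negative direction, Benson et al. (2020) construct data sets that bias-free ReLU networks cannot fit, and Shin and Karniadakis (2020) study neurons that are inactive on all the data. The loss from inactive neurons is captured by the single choice $F=\operatorname{supp}\mu$ in (1). These works do not identify the threshold constant or the limiting rank for general input laws.

Our proofs use several established ideas. The combination of anticoncentration with a separate treatment of sparse null vectors comes from the study of random sign matrices begun by Komlós (1967). We use the Fourier approach to concentration functions (Esseen, 1966), and an energy estimate in the style of Kaufman's (1968) proof of the projection theorem. Rank is known to be related to matchings for sparse random graphs (Bordenave et al., 2011), and $\Lambda$ is analogous to the balanced loads of Hajek (1990). Our matrix is dense, however, and each column has only $d$ random parameters. The new step is a description of the zero sets of *all* linear combinations of the sampled ridge functions (Lemma 4).

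Finally, we use the classical reciprocal relation between a training residual and the leave-one-out predictive variance. Baek et al. (2023) use an asymptotic form of this cancellation to compute the posterior predictive variance of the RF model.

## 3 Results

### 3.1 Asymptotic Characterization

The following assumptions are in force throughout.

**Assumption 1.** The dimension $d\ge3$ and the laws of the inputs and weights are fixed, while $n\to\infty$ and $N/n\to\psi\in(0,\infty)$.

**Assumption 2.** The law $\mu$ is a finite mixture of measures, each having a density on an embedded $C^2$ submanifold of $\mathbb S$ of dimension at least two. Every ball of radius $r$ has $\mu$-measure at most $Cr^2$.

**Assumption 3.** The density $d\nu/d\tau$ exists and is bounded above and below by positive constants.

Assumption 2 allows nondegenerate Gaussian inputs with or without a bias coordinate, as well as bounded densities on finitely many compact manifolds of dimension at least two. Assumption 3 allows any nondegenerate Gaussian initialization, and the uniform law on a box centered at the origin.

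**Proposition 1.** *In probability,*
$$\frac{\operatorname{rank}Z}{n}\longrightarrow1-\Delta(\psi)=\int\min\{1,\psi/\ell\}\,\Lambda(d\ell).$$

The rank thus behaves as in a mixture of classical models whose thresholds are distributed according to $\Lambda$. Proposition 1 leaves room for $o(n)$ dependencies among the rows. The next result removes them above $\psi_*$.

**Proposition 2.** *The constant $\psi_*$ is finite, and the following hold.*

1. *If $\psi<\psi_*$, then $\mathbb P(\operatorname{rank}Z=n)\to0$.*
2. *If $\psi>\psi_*$ and $q\ge1$, then $\mathbb P(\operatorname{rank}Z=n)\to1$. The same holds for $q=0$ if balls of radius $r$ have $\mu$-measure at most $Cr^3$.*
3. *We have $\psi_*=1$ if and only if some coupling of $x\sim\mu$ and $w\sim\nu$ satisfies $\langle x,w\rangle=0$ almost surely.*

### 3.2 Consequences for Generalization Error

The threshold distribution also bounds the sensitivity to label noise. Define
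$$\Gamma(\psi)=\int_{(\psi,\infty)}\frac{\ell}{\ell-\psi}\,\Lambda(d\ell)\in[0,\infty].$$

**Proposition 3.** *For $\psi<\psi_*$ and every $v>0$,*
$$\limsup_{n\to\infty}\mathbb P(1+V_n\le v)\le v/\Gamma(\psi).$$
*In particular, $V_n\to\infty$ in probability whenever $\Gamma(\psi)=\infty$.*

When $\Lambda=\delta_1$, we get $\Gamma(\psi)=1/(1-\psi)$, the familiar variance inflation of least squares. When $\Lambda$ has a density bounded below just to the right of $\psi$, the integral diverges. The resulting divergence of $V_n$ holds for typical samples, so it is stronger than divergence of the expected risk.

### 3.3 Explicit Examples

Write $x=(x^0,\tilde x)$ and $w=(w^0,\tilde w)$ in $\mathbb R\times\mathbb R^{d-1}$, and put
$$R_x=\|\tilde x\|/|x^0|,\qquad R_w=|w^0|/\|\tilde w\| .$$
If $x^0=1$ is a bias coordinate, these are the distances from the origin to the input and to the hyperplane. Let $G$ be the distribution function of $R_w$, with $G(\infty)=1$, and set $\varphi(u)=\mathbb P(G(R_x)\le u)$.

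**Proposition 4.** *Suppose that $\mu$ and $\nu$ are invariant under orthogonal transformations of the last $d-1$ coordinates.*

1. *We have $\Delta(\psi)=\max_{0\le u\le1}\{\varphi(u)-\psi u\}$ and $\psi_*=\sup_{0<u\le1}\varphi(u)/u$.*
2. *Suppose also that $\varphi$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$, and let*
$$\psi_-=\inf_{0\le u<1}\frac{1-\varphi(u)}{1-u}.$$
*Then $V_n\to\infty$ in probability for every $\psi\in(\psi_-,\psi_*)$.*

In the examples below, the activation is ReLU and $w\sim\mathrm{Normal}(0,I_d)$.

**One dominant direction.** Let $x\sim\mathrm{Normal}(0,\mathrm{diag}(\kappa,1,1))$. Then $G(t)=t/\sqrt{1+t^2}$ and $\mathbb P(R_x\le t)=1-(1+\kappa t^2)^{-1/2}$, so
$$\varphi(u)=1-\sqrt{\frac{1-u^2}{1+(\kappa-1)u^2}} .$$
The inequality $\varphi(u)>u$ is equivalent to $(\kappa-1)u(1-u)>2$. Therefore $\psi_*>1$ exactly when $\kappa>9$.

With $v=1-\varphi(u)$, the curve takes the symmetric form $u^2+v^2+(\kappa-1)u^2v^2=1$, which gives $\psi_-=1/\psi_*$. At $\kappa=100$ the formula gives $\psi_*\approx3.03$. Interpolation then needs about three neurons per sample, and the test error diverges for all $N/n$ between approximately $0.33$ and $3.03$.

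**Standard Gaussian inputs with biases.** Let $x=(1,\tilde x)$ with $\tilde x\sim\mathrm{Normal}(0,I_{d-1})$. The tail of $R_x$ is Gaussian and that of $R_w$ is polynomial, so $\psi_-=0$ and $\psi_*>1$. In every fixed dimension $d\ge3$, the test error therefore diverges at every positive ratio below the interpolation threshold. For two-dimensional $\tilde x$,
$$\psi_*=\sup_{t>0}\,(1-e^{-t^2/2})\sqrt{1+t^{-2}}\approx1.04 .$$

**Repeated eigenvalues.** Let $x=\Sigma^{1/2}\zeta$, where $\zeta$ is standard Gaussian and every eigenvalue of $\Sigma\succ0$ has multiplicity at least two. In each eigenspace, replace the component of $\zeta$ by a uniformly chosen orthogonal vector of the same length. The result is standard Gaussian and orthogonal to $x$. By Proposition 2, $\psi_*=1$, however large the condition number of $\Sigma$.

## 4 Discussion

For ReLU features in fixed dimension, the interpolation threshold is determined jointly by the data and the initialization through (1). We close with comments on interpretation and scope.

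**Practical Implications.** A model with more neurons than samples can remain underparameterized on a region holding a positive fraction of the data. This can happen even if every hyperplane crosses the support, as in the first example. Proposition 2 also supports a natural initialization rule. If each hyperplane is drawn through an independent point from the input law, and the resulting weight law satisfies Assumption 3, then $\psi_*=1$.

**Role of the Assumptions.** Some condition on the intrinsic dimension is needed. For uniform inputs and weights on a circle, $\Delta(1)=0$. Yet at $N=n$ a positive fraction of neighboring inputs are separated by no hyperplane, so the matrix of sign features has linearly many repeated rows. The form of the activation matters too: replacing ReLU by softplus restores full algebraic rank (Holzmüller, 2021).

**Remaining Questions.** Our compactness argument gives no convergence rate and is not uniform in $d$. We do not decide exact interpolation at $\psi=\psi_*$. Proposition 3 is a lower bound only. It does not give the rate of divergence, which may be slow, or show that $V_n$ stays bounded outside the interval in Proposition 4.

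## A Proofs

Except in the proof of Proposition 3, we normalize inputs and weights to lie on $\mathbb S$. The inputs are the first $n$ terms of one infinite i.i.d. sequence. Constants $c,C>0$ may depend on $d,\mu,\nu,\psi$ and may change between lines. We use two standard inequalities.

*Kolmogorov–Rogozin inequality* (Esseen, 1966). For independent, finitely supported real variables $X_i$,
$$\sup_t\mathbb P\Big(\sum_iX_i=t\Big)\le C\Big(\sum_i\big[1-\sup_t\mathbb P(X_i=t)\big]\Big)^{-1/2}. \tag{3}$$

*Chernoff bound.* If $X_i\in[0,1]$ are adapted and $\sum_i\mathbb E[X_i\mid\text{past}]\le M$ almost surely, then
$$\mathbb P\Big(\sum_iX_i\ge t\Big)\le(eM/t)^t. \tag{4}$$
This follows from the supermartingale $\exp\{\lambda\sum_i X_i-(e^\lambda-1)\sum_i\mathbb E[X_i\mid\text{past}]\}$.

### Zero Sets of Linear Combinations

For $a\in\mathbb R^n$, put $f_a(w)=\sum_ia_i\sigma(\langle x_i,w\rangle)$. Then $a\in\mathcal K$ exactly when $f_a$ vanishes at every $w_j$. We study the zeros of $f_a$ by comparing two nearby weight vectors.

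Let $\omega=(g,h)\in\Omega=\mathbb R^d\times\mathbb R^d$ be standard Gaussian. The rotations
$$\Theta_t\omega=(g_t,\;-g\sin t+h\cos t),\qquad g_t=g\cos t+h\sin t,$$
preserve its law. For $0<\alpha\le1$, set $p=\alpha/\pi$ and
$$\xi_\alpha(x)=\mathbf 1\{\langle x,g_\alpha\rangle>0\}-\mathbf 1\{\langle x,g\rangle>0\}.$$
For each $x$, this variable takes each of the values $\pm1$ with probability $p/2$.

On each open chamber cut out by the hyperplanes $x_i^\perp$, the function $f_a$ is a polynomial. A nonzero polynomial vanishes only on a null set. Subtracting the polynomials at $g$ and $g_\alpha$ shows that, for almost every $\omega$,
$$f_a(g)=f_a(g_\alpha)=0\quad\Longrightarrow\quad\sum_ia_i\,\xi_\alpha(x_i)\,\langle x_i,\cdot\rangle^q\equiv0. \tag{5}$$

Let $F_1,F_2,\dots$ enumerate the finite unions, including the empty one, of closed balls in $\mathbb S$ with rational radii and centers in a fixed countable dense set. Let $\mathcal P_m$ be the partition generated by $F_1,\dots,F_m$, with $\mu$-null cells discarded. Let $\Pi_m$ be conditional expectation on $\mathcal P_m$ under $\mu$. For bounded complex functions $b$ on $\mathbb S$ and $Y$ on $\Omega$, define the mutually adjoint operators
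$$A_\alpha^\pm b(\omega)=\frac1p\int b(x)\mathbf 1\{\xi_\alpha(x)=\pm1\}\,\mu(dx),\qquad T^\pm_\alpha Y(x)=\frac1p\,\mathbb E_\omega\big[Y\,\mathbf 1\{\xi_\alpha(x)=\pm1\}\big].$$
Put $A_\alpha=A_\alpha^++A_\alpha^-$ and $\rho(x,y)=\sqrt{1-\langle x,y\rangle^2}$. Assumption 2 gives
$$\mu\{y:\rho(x,y)\le r\}\le Cr^2,\qquad\sup_x\int\rho(x,y)^{-6/5}\,\mu(dy)\le C. \tag{6}$$

**Lemma 1.**

(a) *We have $\mathbb P_\omega(\xi_\alpha(x)\ne0,\ \xi_\alpha(y)\ne0)\le Cp^2/\rho(x,y)$. Consequently $\|A_\alpha b\|_2^2\le C\|b\|_\infty\|b\|_{L^1(\mu)}$ and $\|T_\alpha^\pm Y\|_{L^1(\mu)}\le C\|Y\|_2$.*

(b) *As $\alpha\to0$, $A_\alpha b$ has a limit $A_0b$ in $L^2(\Omega)$. Moreover, $A_0\Pi_mb\to A_0b$ in $L^2(\Omega)$.*

(c) *For each $\eta>0$ there are $m_0$ and $\alpha_0>0$ such that $\|(1-\Pi_m)T_\alpha^\pm Y\|_{L^1(\mu)}\le\eta$ whenever $m\ge m_0$, $\alpha\le\alpha_0$ and $|Y|\le1$.*

*Proof.* Let $s,s'\in\{\pm1\}$, and let $\alpha'$ be a second angle, with $p'=\alpha'/\pi$. Given $h$, the event $\xi_\alpha(x)=s$ says that $\langle x,g\rangle$ lies in an interval with an endpoint at zero and length $(s\langle x,h\rangle)_+\tan\alpha$. The density of $(\langle x,g\rangle,\langle y,g\rangle)$ is continuous, with maximum $1/(2\pi\rho(x,y))$ at the origin. Hence the kernel
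$$K^{s,s'}_{\alpha,\alpha'}(x,y)=\frac{\mathbb P_\omega(\xi_\alpha(x)=s,\ \xi_{\alpha'}(y)=s')}{pp'}$$
is at most $C/\rho(x,y)$. As $\alpha,\alpha'\to0$, it converges to
$$K^{s,s'}(x,y)=\frac{\pi}{2\rho(x,y)}\,\mathbb E\big[(s\langle x,h\rangle)_+(s'\langle y,h\rangle)_+\big].$$
By (6), the convergence also holds in $L^1(\mu\otimes\mu)$. Furthermore,
$$\mathbb E_\omega\big[A_\alpha^sb\;\overline{A_{\alpha'}^{s'}b}\big]=\iint b(x)\overline{b(y)}\,K^{s,s'}_{\alpha,\alpha'}(x,y)\,\mu(dx)\mu(dy).$$
This proves (a), using $\|T^\pm_\alpha Y\|_{L^1(\mu)}\le\mathbb E_\omega[|Y|A_\alpha1]$. It also shows that $A_\alpha b$ is Cauchy in $L^2$. Applying (a) to $b-\Pi_mb$ completes (b).

For (c), duality bounds the norm by the supremum of $\|A_\alpha^sb\|_2$ over functions with $|b|\le2$ and $\Pi_mb=0$. For such $b$,
$$\|A^s_\alpha b\|_2^2\le4\big\|K^{s,s}_{\alpha,\alpha}-(\Pi_m\otimes\Pi_m)K^{s,s}\big\|_{L^1(\mu\otimes\mu)}.$$
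The right side tends to zero as $\alpha\to0$ and $m\to\infty$, by martingale convergence. ∎

The next lemma replaces the inputs by fresh ones, even when the coefficients depend on the original inputs. Given $m$, let $Q_i$ be the cell of $\mathcal P_m$ containing $x_i$. Draw $x_i'\sim\mu(\cdot\mid Q_i)$ independently of each other and of $\omega$.

**Lemma 2.** *Fix $\varepsilon>0$ and an integer $L\ge1$, and put $\alpha=\pi L/n$. There is $m_0$ such that, for each $m\ge m_0$, the following holds almost surely. For every Borel set $U\subset\Omega$,*
$$\limsup_{n\to\infty}\,\sup_{a\in\mathbb R^n}\Big|\mathbb P_\omega\Big(U,\ \sum_ia_i\xi_\alpha(x_i)=0\Big)-\mathbb P_{\omega,x'}\Big(U,\ \sum_ia_i\xi_\alpha(x_i')=0\Big)\Big|\le3\varepsilon .$$

*Proof.* Our choice of $m_0$ will not depend on $U$. It therefore suffices to treat one fixed $U$, since a countable family of sets is dense in measure. Note that $p=L/n$.

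For complex numbers $\zeta_1,\dots,\zeta_n$ of modulus one, define
$$u_i=\zeta_i^{\xi_\alpha(x_i)},\qquad\tilde u_i=\mathbb E_{x_i'}\,\zeta_i^{\xi_\alpha(x_i')},\qquad\Phi(\zeta)=\mathbb E_\omega\Big[\mathbf 1_U\Big(\prod_iu_i-\prod_i\tilde u_i\Big)\Big].$$
The difference in the lemma is the limit, as $R\to\infty$, of the average of $\Phi((e^{\mathrm i\theta a_i})_i)$ over $\theta\in[-R,R]$. We will show that almost surely $\sup_\zeta|\Phi(\zeta)|\le3\varepsilon$ for all large $n$.

Fix $\zeta$ and telescope the products. With $Y_i=\mathbf 1_U\prod_{j<i}u_j\prod_{j>i}\tilde u_j$, we have $\Phi(\zeta)=\sum_iD_i$, where
$$D_i=\mathbb E_\omega[(u_i-\tilde u_i)Y_i]=p\sum_{s=\pm1}(\zeta_i^s-1)\,\big[(1-\Pi_m)T_\alpha^sY_i\big](x_i).$$
Since $|T_\alpha^sY_i|\le1/2$, the variable $X_i=|D_i|/(4p)$ lies in $[0,1]$. Condition on all the cells $Q_1,\dots,Q_n$. The inputs remain independent, and $Y_i$ depends only on $x_1,\dots,x_{i-1}$. Thus
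$$\mathbb E[X_i\mid\text{past}]\le\frac12\sum_{s=\pm1}\frac1{\mu(Q_i)}\int_{Q_i}\big|(1-\Pi_m)T_\alpha^sY_i\big|\,d\mu. \tag{7}$$

Let $\eta>0$, to be chosen below, and take $m_0$ from Lemma 1(c). Split $\{1,\dots,n\}$ into $M$ consecutive blocks of nearly equal size, with $M$ fixed. Outside an event of probability exponentially small in $n$, every cell $Q$ has frequency at most $2\mu(Q)$ in every block. Suppose that $Q_1,\dots,Q_n$ have this property, and that $n$ is large enough for $\alpha\le\alpha_0$.

Let $i_0$ be the first index in the block of $i$. Every factor $u_j$ or $\tilde u_j$ has modulus at most one and is within $2p$ of $1$ in $L^1(\Omega)$. Hence $\|Y_i-Y_{i_0}\|_1\le8L/M$ and $\|Y_i-Y_{i_0}\|_2^2\le16L/M$. By Lemma 1(a), replacing $Y_i$ with $Y_{i_0}$ changes the right side of (7) by at most $C\sqrt{L/M}/\min_Q\mu(Q)$. Choose $M$ so that this is at most $\eta$.

After the replacement, the frequency bound and Lemma 1(c) show that the right side of (7) averages at most $2\eta$ over each block. Therefore $\sum_i\mathbb E[X_i\mid\text{past}]\le3\eta n$, and (4) gives the conditional bound
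$$\mathbb P(|\Phi(\zeta)|\ge\varepsilon)\le(12e\eta L/\varepsilon)^{\varepsilon n/(4L)}. \tag{8}$$

Finally, $|\Phi(\zeta)-\Phi(\zeta')|\le2L\max_i|\zeta_i-\zeta_i'|$. A net of $\lceil2\pi L/\varepsilon\rceil^n$ points thus approximates the supremum within $2\varepsilon$. Choose $\eta$, depending only on $\varepsilon$ and $L$, so that the size of the net times the right side of (8) is at most $2^{-n}$. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma 3.** *Let $B,\chi:\mathbb S\to[0,1]$ be Borel functions with $\mathbb E_\omega[\chi(g/\|g\|)\,A_0B]=0$. For every $\varepsilon>0$ there is $j$ such that*
$$\int_{F_j^c}B\,d\mu<\varepsilon,\qquad\int_{H(F_j)}\chi\,d\nu<\varepsilon .$$

*Proof.* Suppose that $g/\|g\|=w$ and $0<|\langle x,w\rangle|\le\alpha$. Then $\xi_\alpha(x)\ne0$ whenever $\|g\|\le1$, $|\langle x,h\rangle|>1$, and $\langle x,h\rangle$ has the sign opposite to $\langle x,w\rangle$. This event has conditional probability $c>0$. The hypothesis and Lemma 1(b) therefore imply
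$$\frac1\alpha\iint_{|\langle x,w\rangle|\le\alpha}B(x)\chi(w)\,\mu(dx)\,\tau(dw)\longrightarrow0\qquad(\alpha\to0). \tag{9}$$

Write $\mu=\sum_l\pi_l\,\mathrm{vol}_{\mathcal M_l}$, with manifolds $\mathcal M_l$ and densities $\pi_l$. Let $E$ consist of the points that, for some $l$ and some rational $\gamma>0$, are Lebesgue density points in $\mathcal M_l$ of $\{B\ge\gamma,\ \pi_l\ge\gamma\}$. Then $\int_{E^c}B\,d\mu=0$.

Call $w$ tangent if, for some $l$ and some $x\in\mathcal M_l$, it is orthogonal both to $x$ and to the tangent space of $\mathcal M_l$ at $x$. Tangent vectors form a $\tau$-null set, because they lie in $C^1$ images of unit normal bundles, which have dimension $d-2$. Let $W$ consist of the non-tangent vectors that are density points of $\{\chi\ge\gamma\}$ for some rational $\gamma>0$. Then $\int_{W^c}\chi\,d\nu=0$.

We claim that no $x_0\in E$ is orthogonal to any $w_0\in W$. Suppose otherwise. Take a common $\gamma$ for the two points, and let $\mathcal M_l$, of dimension $k$, be the manifold associated with $x_0$. Consider the pairs $(x,w)$ with $|\langle x,w\rangle|\le\alpha$, where $x$ lies in the $r$-ball about $x_0$ in $\mathcal M_l$ and $w$ lies in the $r$-ball about $w_0$. For small $r$ and $\alpha\le r/4$, this set has the following sections, with constants independent of $r$ and $\alpha$.

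- At each $x$, the section has $\tau$-measure at most $C\alpha r^{d-2}$. It has measure at least $c\alpha r^{d-2}$ if $\|x-x_0\|\le r/4$.
- At each $w$, the section has volume at most $C\alpha r^{k-1}$. Indeed, $w_0$ is not tangent, so in a chart at $x_0$ one partial derivative of $\langle x,w\rangle$ is bounded away from zero.

The set thus has product measure at least $c\alpha r^{k+d-2}$. By the density point properties, imposing $B,\pi_l,\chi\ge\gamma$ removes measure at most
$$o(r^k)\,\alpha r^{d-2}+o(r^{d-1})\,\alpha r^{k-1}.$$
Fixing a small $r$ and letting $\alpha\to0$ contradicts (9). This proves the claim.

Choose compact sets $E'\subset E$ and $W'\subset W$ with $\int_{E'^c}B\,d\mu<\varepsilon$ and $\int_{W'^c}\chi\,d\nu<\varepsilon$. On $E'\times W'$, the quantity $|\langle x,w\rangle|$ is bounded away from zero. Covering $E'$ by sufficiently small balls gives a set $F_j\supset E'$ with $H(F_j)\cap W'=\emptyset$. ∎

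We can now state the main structural fact. Up to small errors, a linear combination vanishes only at neurons whose hyperplanes miss the region carrying its coefficients.

**Lemma 4.** *Almost surely, for every $\varepsilon>0$ there is $n_0$ with the following property. For all $n\ge n_0$ and all $a\in\mathbb R^n$, some $F\in\{F_1,\dots,F_{n_0}\}$ satisfies*
$$\#\{i:a_i\ne0,\ x_i\notin F\}\le\varepsilon n,\qquad\nu\big(H(F)\cap\{f_a=0\}\big)\le\varepsilon. \tag{10}$$

*Proof.* Fix an input sequence for which the law of large numbers holds on every cell, and for which Lemma 2 holds for all rational tolerances, all $L$ and all admissible $m$. Suppose the conclusion fails. Then, along a sequence $n\to\infty$, there are vectors $a=a^{(n)}$ with supports $I_n$ such that each fixed $F_j$ eventually violates (10).

Pass to a subsequence along which $n^{-1}\#\{i\in I_n:x_i\in Q\}$ converges for every cell $Q$ of every $\mathcal P_m$. These limits are additive and are bounded by $\mu(Q)$. By martingale convergence, they equal $\int_QB\,d\mu$ for some $B:\mathbb S\to[0,1]$. Pass to a further subsequence along which $\mathbf 1\{f_a=0\}$ converges weak-\* in $L^\infty(\tau)$ to some $\chi$.

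The two quantities in (10), with the first divided by $n$, now converge for each $F_j$ to the two integrals in Lemma 3. We therefore reach a contradiction once we verify the hypothesis of that lemma.

Fix $\gamma>0$ and let $U=\{A_0B\ge\gamma\}$. Fix $L$ and put $\alpha=\pi L/n$. Evaluate the polynomial in (5) at a vector orthogonal to none of the $x_i$. This gives coefficients $a'$, also with support $I_n$, such that $f_a(g)=f_a(g_\alpha)=0$ implies $\sum_ia_i'\xi_\alpha(x_i)=0$ almost surely.

For fixed $m$, put
$$\beta_i(\omega)=\mathbb P_{x_i'}(\xi_\alpha(x_i')\ne0)=p\,A_\alpha\mathbf 1_{Q_i}/\mu(Q_i).$$
There are finitely many cells, so Lemma 1(b) gives $\max_i\beta_i\to0$ and $\sum_{i\in I_n}\beta_i\to LA_0\Pi_mB$ in $\mathbb P_\omega$-probability. Given $\omega$, the variables $a_i'\xi_\alpha(x_i')$ are independent. For $i\in I_n$ with $\beta_i\le1/2$, the largest atom has mass $1-\beta_i$. Lemma 2 with tolerance $\varepsilon'$, followed by (3), gives for all large $m$
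$$\limsup_n\mathbb P_\omega\big(U,\ f_a(g)=f_a(g_\alpha)=0\big)\le3\varepsilon'+\mathbb E_\omega\Big[\mathbf 1_U\min\big\{1,\ C(LA_0\Pi_mB)^{-1/2}\big\}\Big].$$
Letting $m\to\infty$ and then $\varepsilon'\to0$, we obtain
$$\limsup_n\mathbb P_\omega\big(U,\ f_a(g)=f_a(g_{\pi L/n})=0\big)\le C(L\gamma)^{-1/2}\qquad\text{for every }L. \tag{11}$$

Let $\mathcal D_n=U\cap\{f_a(g)=0\}$. Comparing the first and second moments of $\sum_{j=0}^{L}\mathbf 1_{\mathcal D_n}\circ\Theta_{j\alpha}$ gives
$$\mathbb P_\omega(\mathcal D_n)^2\le\frac1{L+1}+\max_{1\le j\le L}\mathbb P_\omega\big(U,\ f_a(g)=f_a(g_{j\alpha})=0\big).$$
Apply (11) with $jL$ in place of $L$, and then let $L\to\infty$. It follows that $\mathbb P_\omega(\mathcal D_n)\to0$. Weak-\* convergence yields $\mathbb E_\omega[\mathbf 1_U\,\chi(g/\|g\|)]=0$. Since $\gamma$ was arbitrary and $A_0B\ge0$, the hypothesis of Lemma 3 holds. ∎

### Proof of Proposition 1

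*Lower bound on $\dim\mathcal K$.* For compact $F$, let $\mathcal K_F$ consist of the vectors in $\mathcal K$ supported on $\{i:x_i\in F\}$. Take a compact set $W\subset H(F)^c$. Since $|\langle x,w\rangle|$ is bounded away from zero on $F\times W$, we can split $F$ into finitely many pieces on each of which $\langle\cdot,w\rangle$ has constant sign for every $w\in W$. On each piece, these neurons are polynomials of degree $q$.

The submatrix of $Z$ with $x_i\in F$ and $w_j\in W$ therefore has rank bounded independently of $n$. Hence
$$\dim\mathcal K_F\ge\#\{i:x_i\in F\}-\#\{j:w_j\notin W\}-O(1).$$
Letting $\nu(W)$ approach $1-\nu(H(F))$ gives
$$\dim\mathcal K_F/n\ge\mu(F)-\psi\,\nu(H(F))-o_P(1). \tag{12}$$
Thus $\dim\mathcal K/n\ge\Delta(\psi)-o_P(1)$.

*Upper bound on $\dim\mathcal K$.* Call $I\subset\{1,\dots,n\}$ a *null support* if it is the support of a nonzero vector in $\mathcal K$. Write $Z_I$ for the submatrix of rows in $I$.

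For a set $I$ of rows and a set $J$ of columns, let $a(I,J)$ be a vector with support exactly $I$ that is orthogonal to the columns in $J$, if one exists. Choose it measurably, using only the inputs and $(w_j)_{j\in J}$. If $I$ is a null support and $J$ indexes a basis of the column space of $Z_I$, then
$$a(I,J)\text{ exists},\qquad a(I,J)\in\mathcal K,\qquad|J|=\operatorname{rank}Z_I<|I|. \tag{13}$$

Fix $\delta>0$, and choose $\varepsilon\le\delta/2$ with $2^{1+2\psi}\varepsilon^{\delta/2}<1$. Condition on an input sequence satisfying Lemma 4. For each pair $(I,J)$, let $F$ be the first set in that lemma that works for $a=a(I,J)$.

Given $(w_j)_{j\in J}$, the remaining weights are independent, and each falls in $H(F)\cap\{f_a=0\}$ with probability at most $\varepsilon$. The probability that at least $\delta n/2$ of them do so is at most $2^N\varepsilon^{\delta n/2}$. There are at most $2^{n+N}$ pairs $(I,J)$, so with probability tending to one this happens for none of them.

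For a pair as in (13), the function $f_a$ vanishes at every weight. Hence $\#\{j:w_j\in H(F)\}\le|J|+\delta n/2$. Apply the law of large numbers to the finitely many sets $F_1,\dots,F_{n_0}$ and their images under $H$. With probability tending to one, every null support $I$ then admits a compact $F$ with
$$\frac{|I|}n\le\mu(F)+\delta,\qquad\psi\,\nu(H(F))\le\frac{\operatorname{rank}Z_I}n+\delta. \tag{14}$$
Dominated convergence removes the conditioning on the inputs.

If $\mathcal K\ne\{0\}$, the union $I$ of all null supports is itself a null support, namely that of a generic vector in $\mathcal K$. By (14),
$$\dim\mathcal K=|I|-\operatorname{rank}Z_I\le n(\Delta(\psi)+2\delta).$$
Since $\delta$ is arbitrary, $\dim\mathcal K/n\to\Delta(\psi)$ in probability. The integral form follows from (2). ∎

### Proof of Proposition 2

*Finiteness.* Let $F$ be compact with $\mu(F)>0$. We have $\mathbb E_\omega A_\alpha\mathbf 1_F=\mu(F)$, and Lemma 1(a) gives $\|A_\alpha\mathbf 1_F\|_2^2\le C\mu(F)$. By Cauchy–Schwarz, $\mathbb P_\omega(A_\alpha\mathbf 1_F>0)\ge c\mu(F)$. On this event, $g_t/\|g_t\|\in H(F)$ for some $t\in[0,\alpha]$. Since $H(F)$ is closed, letting $\alpha\to0$ gives $\tau(H(F))\ge c\mu(F)$. Assumption 3 now implies $\psi_*<\infty$.

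*Items 1 and 3.* Item 1 follows from Proposition 1, because $\Delta(\psi)>0$ for $\psi<\psi_*$. For item 3, we use Theorem 11 of Strassen (1965) in the following form. Two probability laws on compact metric spaces admit a coupling supported on a closed relation if and only if the first measure of every compact set is at most the second measure of its set of neighbors. For the orthogonality relation this condition reads $\psi_*\le1$, and we always have $\psi_*\ge1$.

*Item 2.* Combine (14) with $\mu(F)\le\psi_*\nu(H(F))$ and $\operatorname{rank}Z_I\le|I|$. For any $\delta>0$, with probability tending to one, every null support satisfies
$$(1-\psi_*/\psi)\,|I|/n\le2\delta .$$
It remains to exclude null supports of size at most $\delta_0n$, for some fixed $\delta_0>0$.

Call two distinct indices *close* if $\rho(x_i,x_j)<n^{-4/5}$, and *far* otherwise. With probability tending to one, the inputs have the following properties.

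- Each index is close to at most one other. By (6), the probability of failure is at most $Cn^3n^{-16/5}$.
- If $q=0$, no two indices are close. The additional hypothesis bounds the probability of failure by $Cn^2n^{-12/5}$.
- For every $i$, the sum of $\rho(x_i,x_j)^{-6/5}$ over indices $j$ far from $i$ is at most $Cn$. Given $x_i$, the terms are independent, are at most $n^{24/25}$, and have bounded mean. Thus (4) gives failure probability at most $ne^{-cn^{1/25}}$.

Condition on such inputs. Let $a$ have support $I$ of size $s\ge1$. By Hölder's inequality, the sum of $1/\rho(x_i,x_j)$ over $j\in I$ far from $i$ is at most $Cs^{1/6}n^{5/6}$.

For $i\in I$, let $\mathcal E_i$ be the event that $\xi_\alpha(x_i)\ne0$ and $\xi_\alpha(x_j)=0$ for every $j\in I$ far from $i$. Choose $\alpha$ so that $p=c\,s^{-1/6}n^{-5/6}$, with $c$ small. Lemma 1(a) gives
$$\mathbb P_\omega(\mathcal E_i)\ge p-Cp^2s^{1/6}n^{5/6}\ge p/2 .$$
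At most two of these events occur together, so their union has probability at least $sp/4$.

On this union, the polynomial in (5) has one or two nonzero terms, and exactly one if $q=0$. It is not identically zero, because for $q\ge1$ the $q$-th powers of two nonparallel linear forms are linearly independent. Hence, almost surely on the union, $f_a(g)\ne0$ or $f_a(g_\alpha)\ne0$. By Assumption 3,
$$\nu(f_a\ne0)\ge c\,(s/n)^{5/6}.$$

Apply this bound to $a(I,J)$, conditionally on $(w_j)_{j\in J}$. By (13), for $s\le N/2$ the probability of a null support of size $s$ is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{eN}s\Big)^s\exp\big\{-c(N-s)(s/n)^{5/6}\big\}\le\exp\Big\{s\Big[2\log\frac{Cn}s-c'\Big(\frac ns\Big)^{1/6}\Big]\Big\}.$$
If $\delta_0$ is small enough, this is at most $\exp(-c'n^{1/6}/2)$ for all $1\le s\le\delta_0n$. Summing over $s$ completes the proof. ∎

### Proof of Proposition 3

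Inputs and weights now keep their original lengths, and $x\in F$ means $x/\|x\|\in F$. The dimensions of $\mathcal K$ and $\mathcal K_F$ are unaffected. Put $u(x)=(Z^+)^Tz(x)$ and
$$r(x)=\begin{cases}1/(1+\|u(x)\|^2)&\text{if }z(x)\text{ lies in the row space of }Z,\\0&\text{otherwise.}\end{cases}$$
Then $1+V_n\ge\mathbb E_x[\mathbf 1\{r>0\}/r]$. We show that $r$ is often positive but small.

*Step 1: the mean of $r$ outside a region.* Append the row $z(x)^T$ to $Z$, and denote the new null spaces by $\mathcal K'$ and $\mathcal K'_F$. If $z(x)$ lies in the old row space, then $\mathcal K'$ is the orthogonal sum of $\mathcal K\times\{0\}$ and the line through $(-u(x),1)$. Otherwise $\mathcal K'=\mathcal K\times\{0\}$. In both cases, $r(x)$ is the last diagonal entry of the orthogonal projection onto $\mathcal K'$.

The projection onto $\mathcal K'_F$ has zero diagonal entries at inputs outside $F$. Hence the diagonal entries of the projection onto $\mathcal K'$ at those inputs sum to at most $\dim\mathcal K'-\dim\mathcal K'_F$. Exchangeability of the $n+1$ inputs, Proposition 1 and (12) give
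$$\limsup_n\mathbb E\big[r(x)\mathbf 1\{x\notin F\}\big]\le\Delta(\psi)-\mu(F)+\psi\,\nu(H(F)). \tag{15}$$

*Step 2: the probability that $r$ is positive.* Reveal the rows one at a time, keeping all $N$ weights fixed. The conditional probability that the next row lies in the span of its predecessors is nondecreasing, so it is at most $\mathbb P_x(r>0)$. By the martingale variance bound, the last $\lfloor\varepsilon n\rfloor$ rows increase the dimension of the null space by at most $\varepsilon n\,\mathbb P_x(r>0)+O_P(\sqrt n)$. Proposition 1 therefore gives
$$\mathbb P_x(r>0)\ge\frac{\Delta(\psi)-(1-\varepsilon)\Delta(\psi/(1-\varepsilon))}\varepsilon-o_P(1).$$
Letting $\varepsilon\to0$ and using (2), we obtain
$$\mathbb P_x(r>0)\ge\Lambda((\psi,\infty))-o_P(1). \tag{16}$$

*Step 3: combining regions.* Choose $\psi=\ell_0<\ell_1<\dots<\ell_k$ with $\ell_k>\psi_*$, such that $\Delta$ is differentiable at $\ell_1,\dots,\ell_k$. Each affine function in (1) lies below $\Delta$. As its value at $\ell_j$ approaches $\Delta(\ell_j)$, it converges to the tangent line there, which is $t\mapsto\int_{(\ell_j,\infty)}(1-t/\ell)\,\Lambda(d\ell)$. For any $\varepsilon>0$, (15) and (16) thus provide compact sets $E_1,\dots,E_k$ with
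$$\mathbb P_x(r>0,\ x\notin E_j)\ge\Lambda((\psi,\ell_j])-\varepsilon-o_P(1),$$
$$\limsup_n\mathbb E\big[r(x)\mathbf 1\{x\notin E_j\}\big]\le\int_{(\psi,\ell_j]}(1-\psi/\ell)\,\Lambda(d\ell)+\varepsilon .$$

Put $\gamma_j=\ell_j/(\ell_j-\psi)$ for $1\le j\le k$ and $\gamma_{k+1}=0$, so that $\gamma_j$ is decreasing. Define
$$b(x)=\sum_{j=1}^k(\gamma_j-\gamma_{j+1})\mathbf 1\{x\notin E_j\},\qquad\widetilde\Gamma=\sum_{j=1}^k\gamma_j\,\Lambda((\ell_{j-1},\ell_j])>0 .$$
Expanding the square gives $b(x)^2\le\sum_j(\gamma_j^2-\gamma_{j+1}^2)\mathbf 1\{x\notin E_j\}$. Sum by parts, using $\gamma_j(1-\psi/\ell)\le1$ on $(\ell_{j-1},\ell_j]$, to get
$$\mathbb E_x[b\,\mathbf 1\{r>0\}]\ge\widetilde\Gamma-\gamma_1\varepsilon-o_P(1),\qquad\limsup_n\mathbb E[b^2r]\le\widetilde\Gamma+\gamma_1^2\varepsilon .$$

By Cauchy–Schwarz, $(\mathbb E_x[b\,\mathbf 1\{r>0\}])^2\le v\,\mathbb E_x[b^2r]$ on the event $1+V_n\le v$. Apply Markov's inequality to $\mathbb E_x[b^2r]$ and let $\varepsilon\to0$. This gives $\limsup_n\mathbb P(1+V_n\le v)\le v/\widetilde\Gamma$. Along nested grids with mesh tending to zero, $\widetilde\Gamma$ increases to $\Gamma(\psi)$ by monotone convergence. ∎

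### Proof of Proposition 4

*Item 1.* By Assumption 3, $G$ is a continuous increasing bijection from $[0,\infty]$ to $[0,1]$. Let $D=\max_u\{\varphi(u)-\psi u\}$, so that $D\ge\max\{0,1-\psi\}$. The compact set $F=\{R_x\le t\}$ has $H(F)=\{R_w\le t\}$. Therefore $\Delta(\psi)\ge D$.

For the reverse inequality, we construct a partial coupling. Generate $R_x$ by applying its quantile function to a uniform variable $\upsilon\in(0,1)$. Then
$$\upsilon\le\varphi(G(R_x))\le D+\psi\,G(R_x).$$
On the event $\upsilon>D$, set $R'=G^{-1}((\upsilon-D)/\psi)$. We have $R'\le R_x$, and the subprobability law of $R'$ is at most $\psi$ times the law of $R_w$.

On this event, draw unit vectors $\theta,\theta'\in\mathbb R^{d-1}$ from the rotation invariant law with $\langle\theta,\theta'\rangle=R'/R_x$. This is possible because $d-1\ge2$. Take $x\propto(1,R_x\theta)$, read as $(0,\theta)$ if $R_x=\infty$, and $w\propto(-R',\theta')$. These vectors are orthogonal. On the complementary event, draw only a uniform $\theta$ and define $x$ in the same way.

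Up to sign, $x$ has law $\mu$ and the subprobability law of $w$ is at most $\psi\nu$. In (1) we may assume $F=-F$, since replacing $F$ by $F\cup(-F)$ leaves $H(F)$ unchanged. Consequently
$$\mu(F)\le D+\mathbb P(\upsilon>D,\ w\in H(F))\le D+\psi\,\nu(H(F)).$$
This proves $\Delta(\psi)=D$. The formula for $\psi_*$ follows because $\psi_*$ is the first zero of $\Delta$.

*Item 2.* For $\ell\in(\psi_-,\psi_*)$, the definitions of $\psi_-$ and $\psi_*$ show that neither $0$ nor $1$ maximizes $\varphi(u)-\ell u$. Let $u(\ell)\in(0,1)$ be the smallest maximizer. It is nonincreasing in $\ell$, equals minus the right derivative of $\Delta$ at $\ell$, and satisfies $\varphi'(u(\ell))=\ell$.

Take $[\psi,\psi+\varepsilon]\subset(\psi_-,\psi_*)$. On this interval $u(\ell)$ stays in a compact subinterval of $(0,1)$, on which $\varphi'$ is Lipschitz with some constant $C$. For $\ell<\ell'$ in $[\psi,\psi+\varepsilon]$,
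$$\Delta''((\ell,\ell'])=u(\ell)-u(\ell')\ge(\ell'-\ell)/C .$$
Thus $\Lambda$ dominates a positive multiple of Lebesgue measure on $(\psi,\psi+\varepsilon]$, and $\Gamma(\psi)=\infty$. Proposition 3 gives the conclusion. ∎
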